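# Explosive Vector Gauss-Markov Processes: The Optimal Error Exponent of Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Kostina showed that the maximum likelihood (ML) estimate of the gain $a>1$ of a scalar Gauss-Markov process has error exponent at least $\log a$, and asked for an extension to vector systems. We determine how far such an extension can go. Suppose that all eigenvalues of the system matrix $A$ lie outside the unit circle, and that $N$ independent trajectories of length $n$ are observed, started at zero and driven by standard Gaussian noise. The dimension and $N$ are fixed. For error thresholds $\eta_n=e^{-nr+o(n)}$ tending to zero, we prove that the ML error exponent equals

$$\min_\lambda\ \beta_\lambda\Big(N-g_\lambda+\frac1{m_\lambda}\Big)_+\big(\log|\lambda|-r\big)_+ .$$

Here $\lambda$ ranges over the eigenvalues, $g_\lambda$ is the number of Jordan blocks of $\lambda$, $m_\lambda$ is the size of the *smallest* of them, and $\beta_\lambda$ is 1 for real $\lambda$ and 2 otherwise. Our main result is a matching converse. If $A$ is not a multiple of the identity, then every estimator, even one that is told the Jordan form, does no better at almost every matrix similar to $A$. In particular, a real Jordan block of size $m$ observed along one trajectory has optimal exponent $(\log a)/m$ at $r=0$. Two-point arguments cannot give this bound.

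**Index Terms.** Parameter estimation, error exponent, converse, unstable processes, system identification, Jordan form, random Krylov matrices.

## I. Introduction

### A. Overview

We observe $N$ independent trajectories of a $k$-dimensional Gauss-Markov process. Arranged as the columns of $U_t\in\mathbb R^{k\times N}$, they satisfy $U_0=0$ and

$$U_t=AU_{t-1}+Z_t,\qquad t\ge1. \tag{1}$$

All entries of the $Z_t$ are independent standard Gaussians. The task is to estimate $A\in\mathbb R^{k\times k}$ from $U_1,\dots,U_n$. Throughout, $k$ and $N$ are fixed, and $A$ is *explosive*: all its eigenvalues have modulus greater than 1.

For $k=N=1$ and $A=a>1$, Tian and Kostina [1, Ths. 2 and 3] proved that the ML estimate misses $a$ by more than $\eta_n$ with probability at most $e^{-n\log a+o(n)}$, whenever $\eta_n\sqrt n\to\infty$. Their conclusion lists vector systems as an open direction. The natural guess is that $a$ should be replaced by the smallest eigenvalue modulus $\rho$.

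This guess is wrong, and no change of estimator repairs it. We find the exact ML exponent for every explosive $A$ (Theorem 2). It depends on the Jordan structure, and it can be an arbitrarily small fraction of $\log\rho$ even when the ML estimator is consistent. We also prove that, within any similarity class of nonscalar explosive matrices, other estimators can improve on it only on a null set (Theorem 1).

### B. Motivations

The bounds of [1] improve as $a$ grows, which supports the view that instability helps identification. Learning an unstable plant from a short record relies on this effect. The error exponent says how long the record must be when the failure probability is required to be small.

In the scalar case, estimation fails when the trajectory happens not to explode. A vector trajectory has another way to fail: it can explode while staying close to a hyperplane. The hyperplane is random, so the competing matrices that fit the data are random too. This calls for a converse in which the alternative hypothesis is chosen after the data are seen.

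### C. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $M$, let

$$s(M)=\min_{|w|=1}|wM|,$$

where $w$ is a row vector. If $M$ is real, real and complex $w$ give the same minimum. A matrix is *nonscalar* if it is not a multiple of $I$. We put $x_+=\max(x,0)$, and logarithms are natural. Positive constants $c,C$ may depend on $A$ and $N$ and may change between lines.

The data and noise matrices are $\mathbf U=(U_1,\dots,U_n)$ and $\mathbf Z=(Z_1,\dots,Z_n)$, both of size $k\times nN$. For $u=(u_1,\dots,u_n)$, put $u_-=(0,u_1,\dots,u_{n-1})$. The law $\mathbb P_A$ of $\mathbf U$ has density

$$f_A(u)=(2\pi)^{-knN/2}e^{-\|R_A(u)\|_F^2/2},\qquad R_A(u)=u-Au_- . \tag{2}$$

## II. Previous Works

### A. The Maximum Likelihood Estimator

For $n>k$, the ML estimator is almost surely given by the least squares formula

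$$\hat A_{\rm ML}=\mathbf U\mathbf U_-^\top(\mathbf U_-\mathbf U_-^\top)^{-1}=A+\mathbf Z\mathbf U_-^\top(\mathbf U_-\mathbf U_-^\top)^{-1}. \tag{3}$$

Its asymptotic theory in the explosive case goes back to White [2], Anderson [3], and Lai and Wei [4]. For scalar processes, Bercu [5] found the large deviations of the related Yule–Walker estimator, and Worms [6] proved large deviation upper bounds. Explicit exponents for (3) were given in [1].

An explosive matrix is *regular* if each eigenvalue has a single Jordan block. Nielsen [7] showed that (3) is inconsistent for $N=1$ when regularity fails. Phillips and Magdalinos [8] explained this by a correlation between regressors and noise, and gave a consistent instrumental variable estimator. Learning from several trajectories is studied under a different risk criterion in [9].

The closest vector results are the finite-time bounds of Faradonbeh, Tewari and Michailidis [10] and of Sarkar and Rakhlin [11], both for $N=1$. With Gaussian noise, [10, Prop. 2 and Cor. 2] would give an exponent of at least $\frac19\log\rho$. The bound in [11, Th. 1] gives an error of order $\|A^{-n}\|/\delta$ at confidence $1-\delta$, up to logarithms. Both are stated for all regular explosive matrices. Section V-B explains why they need a further hypothesis, such as diagonalizability.

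### B. Lower Bounds

The lower bounds of Simchowitz et al. [12] and Jedra and Proutiere [13] are expressed through the expected Gram matrix of the states. That matrix grows exponentially for explosive $A$, so these bounds allow doubly exponentially small error probabilities. Djehiche and Mazhar [14] bound the mean square risk. The heavy-tail lower bound in [11, Prop. 4.1] concerns only the scalar least squares estimator. We know of no earlier converse that determines the error exponent for explosive vector systems.

The "almost every parameter" form of our converse follows Le Cam [15] and Rissanen [16]. Averaging over a group is also a classical device of decision theory. Our estimate for Krylov matrices adapts to $\mathbb R$ and $\mathbb C$ the method of counting sublattices through triangular bases, due to Grunewald, Segal and Smith [17]. Rossmann [18] carried out that count for sublattices invariant under a matrix. We use the idea, but no result, from these two papers.

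## III. Parameter Estimation

### A. The Exponent

An estimator $\hat A$ is a sequence of measurable functions of $\mathbf U$, one for each $n$. Define

$$P_n(\hat A,A,\eta)=-\frac1n\log\mathbb P_A\big[\|\hat A-A\|>\eta\big].$$

We consider positive thresholds such that

$$\eta_n\to0,\qquad -\tfrac1n\log\eta_n\to r\in[0,\infty). \tag{4}$$

For an eigenvalue $\lambda$ of $A$, let $g_\lambda$ be the number of its Jordan blocks over $\mathbb C$, and let $m_\lambda$ be the size of the smallest one. Let $\beta_\lambda=1$ if $\lambda$ is real and $\beta_\lambda=2$ otherwise. Define

$$E(A,N,r)=\min_\lambda\ \beta_\lambda\Big(N-g_\lambda+\frac1{m_\lambda}\Big)_+\big(\log|\lambda|-r\big)_+ . \tag{5}$$

This number depends on $A$ only through its similarity class. We abbreviate it to $E$. Table I gives examples, where $J_m(a)$ is a Jordan block of size $m$ and $b>a>1$.

**Table I.** Values of the exponent at $r=0$.

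| $A$ | $E(A,N,0)/\log a$ |
|---|---|
| $\mathrm{diag}(a,b)$ | $N$ |
| $a$ times a plane rotation other than $\pm I$ | $2N$ |
| $J_m(a)$ | $N-1+1/m$ |
| $\mathrm{diag}(a,a,b)$ | $N-1$ |
| $J_3(a)\oplus J_1(a)$ | $N-1$ |
| $J_2(a)\oplus J_2(a)$ | $(N-3/2)_+$ |

### B. Decreasing Error Thresholds

**Theorem 1 (Converse).** *Let $A$ be explosive and nonscalar, and assume (4). For every estimator $\hat A$ and Lebesgue-almost every invertible $G\in\mathbb R^{k\times k}$,*

$$\liminf_{n\to\infty}P_n(\hat A,GAG^{-1},\eta_n)\le E(A,N,r). \tag{6}$$

*For $k=1$, every estimator satisfies $\liminf_n P_n(\hat A,a,\eta_n)\le N(\log|a|-r)_+$ for almost every $a$ with $|a|>1$. Both statements remain true when $n$ is restricted to any prescribed infinite set.*

The estimator may be designed with knowledge of $A$, and hence of the eigenvalues and block sizes of the true matrix $GAG^{-1}$. An exceptional set is unavoidable, since a constant estimator never errs at one matrix. The proof is in Appendix C.

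**Corollary 1 (Minimax form).** *Let $A$ be explosive and nonscalar, and assume (4). Let $\mathcal U$ be any neighborhood of $A$ in its similarity class. Then*

$$\inf_{\hat A}\sup_{B\in\mathcal U}\mathbb P_B\big[\|\hat A-B\|>\eta_n\big]\ge e^{-nE-o(n)}.$$

Indeed, otherwise some estimator would violate (6), along an infinite set of $n$, for all $G$ near $I$.

**Theorem 2 (Achievability).** *For every explosive $A$ and all thresholds satisfying (4),*

$$\lim_{n\to\infty}P_n(\hat A_{\rm ML},A,\eta_n)=E(A,N,r).$$

The proof is in Appendix D.

*Remark 1.* For $k=N=1$, the two-sided exponent $\log a$ of [1, Th. 3] is therefore exact. It holds for all subexponentially decreasing thresholds, and no estimator improves it on a set of gains of positive measure.

*Remark 2.* The minimum in (5) need not be attained by the slowest mode. A fast mode with a long Jordan block can be the main source of errors.

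*Remark 3.* The exponent per observed state vector is $E/N$. It does not depend on $N$ when all eigenvalues are simple. For $J_m(a)$ and $r=0$, it rises from $(\log a)/m$ at $N=1$ to more than $(\log a)/2$ at $N=2$. A single restart can thus improve the exponent per sample by an arbitrarily large factor.

### C. Fixed Error Thresholds

The two-sided bound in [1, Th. 2] is constant for small $\eta$. The exact vector exponent has the same property.

**Theorem 3.** *Let $A$ be explosive.*

*(a) There is $\eta_0>0$ such that $\lim_nP_n(\hat A_{\rm ML},A,\eta)=E(A,N,0)$ for every fixed $\eta\in(0,\eta_0]$.*

*(b) If $A$ is nonscalar, then for every estimator $\hat A$ and almost every $G$,*

$$\lim_{\eta\downarrow0}\liminf_{n\to\infty}P_n(\hat A,GAG^{-1},\eta)\le E(A,N,0).$$

The proof is in Appendix D.

## IV. The Smallest Singular Value of the Data

### A. Random Krylov Matrices

Formula (5) comes from the following estimate. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\beta$ be its real dimension. Let $J$ be a nilpotent $D\times D$ matrix in Jordan form with $g$ blocks, the smallest of size $m$. For $Y\in\mathbb K^{D\times N}$, put

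$$K(Y)=(Y,JY,\dots,J^{D-1}Y).$$

**Theorem 4.** *If $N<g$, then $s(K(Y))=0$ for all $Y$. If $N\ge g$, the following hold with $\kappa=\beta(N-g+1/m)$.*

*(a) If $Y$ has a nondegenerate Gaussian law as a real vector, then $\mathbb E[s(K(Y))^{-\alpha}]<\infty$ for all $0<\alpha<\kappa$.*

*(b) There are $c,R>0$ such that, for all $0<\varepsilon\le1$,*

$$\mathrm{vol}\{Y:\|Y\|\le R,\ s(K(Y))\le\varepsilon\}\ge c\,\varepsilon^{\kappa}.$$

In particular, $\mathbb P[s(K(Y))\le\varepsilon]=\varepsilon^{\kappa+o(1)}$ as $\varepsilon\to0$. The proof is in Appendix A.

The value of $\kappa$ has a simple interpretation. Making $Y$ nearly orthogonal to one fixed left eigenvector imposes $N$ conditions. The freedom to choose the eigenvector removes $g-1$ of them. Finally, every $z$ with $|z|\le\varepsilon^{1/m}$ is an $\varepsilon$-approximate eigenvalue of all $g$ blocks at once, and the freedom to choose $z$ removes a further $1-1/m$.

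### B. Nearly Degenerate Trajectories

**Lemma 1.** *Let $A$ be explosive. There is $C_0=C_0(A,N)$ such that, for every positive sequence $x_n$ with $\frac1n\log x_n\to r\in[0,\infty)$,*

$$\mathbb P_A[s(\mathbf U)\le x_n]\le e^{-nE+o(n)}, \tag{7}$$

$$\mathbb P_A\big[s(\mathbf U)\le x_n+C_0\sqrt n,\ \|\mathbf Z\|_F\le C_0\sqrt n\big]\ge e^{-nE-o(n)}. \tag{8}$$

The proof is in Appendix B.

### C. The Connection with Estimation

When $s(\mathbf U)$ is small, some changes of basis move $A$ appreciably and barely move the data. The next lemma turns this into a lower bound. Let $d\mu(G)=|\det G|^{-k}dG$ be Haar measure on the invertible matrices. It is invariant under left and right multiplication. Define

$$\mathcal G_n=\{u:\|R_A(u)\|_F\le2C_0\sqrt n\},$$

$$\mathsf e_n(G,u)=\mathbf 1\big\{\|\hat A(Gu)-GAG^{-1}\|>\eta_n\big\}.$$

**Lemma 2.** *Let $A$ be explosive and nonscalar, and assume (4). Let $S\subseteq\{G:\|G-I\|\le1/10\}$ be a fixed set with $\mu(S)>0$. Then every estimator satisfies*

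$$\Lambda_n:=\int_S\int_{\mathcal G_n}\mathsf e_n(G,u)f_A(u)\,du\,d\mu(G)\ge e^{-nE-o(n)}. \tag{9}$$

The proof is in Appendix C. Because $S$ may be any set of positive measure near $I$, the lemma yields a converse that holds almost everywhere.

## V. Discussion

### A. Two Hypotheses Are Not Enough

Let $B_0,B_1$ lie in a fixed compact subset of the similarity class of $A$, with $\|B_0-B_1\|\ge\eta_n$. Under $B_0$, the likelihood ratio test errs only if $\|(B_0-B_1)\mathbf U_-\|_F\le2\|\mathbf Z\|_F$. Outside an event of probability at most $e^{-cn^2}$, this forces $|wU_{n-1}|\le2n/\eta_n$, where $w$ is a fixed top right singular vector of $B_0-B_1$.

The $N$ entries of $wU_{n-1}$ are independent Gaussians with standard deviation at least $\rho^ne^{-o(n)}$. The test therefore has exponent at least $N(\log\rho-r)_+$. This is strictly larger than (5) whenever $r<\log\rho$ and a real eigenvalue of modulus $\rho$ is repeated.

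For example, take $N=1$ and the class of $\mathrm{diag}(a,a,b)$ with $b>a>1$. Any two distinct members can be told apart with exponent at least $\log a$. Nevertheless, every estimator has exponent zero at almost every member, for any prescribed thresholds satisfying (4).

### B. Dependence on the Confidence Level

For $A=J_m(a)$ and $N=1$, Theorem 2 gives the exponent $(\log a-r)_+/m$. On the exponential scale, the error at confidence $1-\delta$ is thus $a^{-n}\delta^{-m}$, as long as this quantity is small. So the $1/\delta$ dependence in [11, Th. 1] cannot hold with finite constants for $m\ge2$, and the exponent implied by [10, Cor. 2] cannot hold for $m\ge10$. We refer here to the arXiv versions.

Both papers bound a smallest singular value from below by a multiple of the smallest Jordan coordinate of a random vector $\xi$. Such a bound is valid for simple eigenvalues. For $A=\begin{pmatrix}a&1\\0&a\end{pmatrix}$, however, $\det(\xi,A\xi)=-\xi_2^2$, so the dependence is quadratic.

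### C. The Gaussian Assumption

Gaussian noise cannot be replaced by arbitrary sub-Gaussian noise, even for $k=N=1$. Let $Z_t$ equal $0$ with probability $1-p$, and $\pm1$ with probability $p/2$ each. On the event $Z_1=\dots=Z_{n-2}=0$, $Z_{n-1}=Z_n=1$, formula (3) returns $a+1$. For $\eta<1$ the exponent is therefore at most $-\log(1-p)$, which is below $\log a$ when $p<1-1/a$.

This example also shows that the sub-Gaussian extension [1, Th. 4] fails as stated. Its proof applies [1, Lem. 2] at negative arguments, where that inequality can fail. The Gaussian results of [1] are unaffected.

## VI. Conclusion

For explosive Gaussian systems and thresholds satisfying (4), the ML error exponent is (5). Within each nonscalar similarity class, no estimator improves on it outside a null set.

Our converse does not cover $A=aI$ with $k\ge2$, whose similarity class is a single point. We have not shown that Theorem 2 is uniform across different Jordan forms. Exponents at large fixed thresholds, and matrices with eigenvalues on or inside the unit circle, are also not treated.

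## Appendix A: Proof of Theorem 4

Let the block sizes be $m_1\ge\dots\ge m_g=m$. Label the standard basis $e_{i,j}$, with $1\le i\le g$ and $1\le j\le m_i$, so that $Je_{i,j}=e_{i,j+1}$ and $Je_{i,m_i}=0$. Let $y_{i,j}$ be the corresponding rows of $Y$.

The range of $K(Y)$ is $J$-invariant. Since $J$ is nilpotent, this range is all of $\mathbb K^D$ exactly when it projects onto $\mathbb K^D/J\mathbb K^D$. That happens exactly when $y_{1,1},\dots,y_{g,1}$ are linearly independent. So $K(Y)$ never has full row rank if $N<g$, and has full row rank for almost every $Y$ if $N\ge g$. Assume $N\ge g$ from now on.

### A. Proof of Part (a)

It suffices to prove

$$\int_{\|K(Y)\|\le1}s(K(Y))^{-\alpha}\,dY<\infty. \tag{10}$$

Indeed, $\|K(Y)\|$ is a norm on $Y$, and by homogeneity the integral over $\|K(Y)\|\le2^j$ is a power of $2^j$ times (10). Summing over $j$ against a Gaussian density gives part (a).

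*Step 1: An ordering of the basis.* List the $e_{i,j}$ by decreasing $j$, and for equal $j$ by increasing $i$. Call them $e_1,\dots,e_D$ in this order, and let $V_p=\mathrm{span}(e_1,\dots,e_p)$. Then $JV_p\subseteq V_{p-1}$, and $J$ preserves the order of the basis vectors that it does not annihilate.

Let $g_j=\#\{i:m_i\ge j\}$. For $j\ge2$, the vector $e_{i,j-1}$ comes exactly $g_j$ places after $e_{i,j}$. Also $g_j=g$ for $j\le m$, and $g_j\le g-1$ for $j>m$.

*Step 2: Reduction to triangular matrices.* For an invertible upper triangular $L$ over $\mathbb K$, let $d_p=|L_{pp}|$. We also write $d_{i,j}$ for $d_p$ when $e_p=e_{i,j}$. The measure

$$d\nu(L)=\prod_{p=1}^D(d_1\cdots d_p)^{-\beta}\,dL$$

is invariant under left multiplication by such matrices, since column $p$ ranges over $V_p$.

Suppose $K=K(Y)$ has full row rank and $\|K\|\le1$. Factor $KK^*=L_0L_0^*$ with $L_0$ upper triangular. The identity $KK^*=YY^*+JKK^*J^*$ gives

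$$\|L_0^{-1}Y\|\le1,\qquad\|L_0^{-1}JL_0\|\le1.$$

Moreover $\|L_0\|\le1$ and $|\det L_0|\le s(K)$.

Let $\mathcal O$ be the set of upper triangular $O$ with $\|O\|\le1$ and $\|O^{-1}\|\le2$. It has positive measure. Every $L\in L_0\mathcal O$ lies in

$$\mathcal L=\{L:\|L\|\le1,\ \|L^{-1}JL\|\le2\}$$

and satisfies $\|L^{-1}Y\|\le2$ and $|\det L|\le s(K)$. Hence

$$\nu(\mathcal O)\,s(K)^{-\alpha}\le\int_{\mathcal L}|\det L|^{-\alpha}\,\mathbf 1\{\|L^{-1}Y\|\le2\}\,d\nu(L).$$

The set $\{Y:\|L^{-1}Y\|\le2\}$ has volume $C|\det L|^{\beta N}$. So the integral in (10) is at most

$$C\int_{\mathcal L}|\det L|^{\beta N-\alpha}\,d\nu(L). \tag{11}$$

*Step 3: The diagonal entries.* On $\mathcal L$, all $d_p\le1$. For $j<m_i$, order preservation shows that the coefficient of $e_{i,j+1}$ in $L^{-1}JLe_{i,j}$ has modulus $d_{i,j}/d_{i,j+1}$. Thus $d_{i,j}\le2d_{i,j+1}$, and so $d_{i,1}\le C\prod_{j\le m}d_{i,j}^{1/m}$. It follows that

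$$\prod_{i=1}^g\prod_{j=2}^md_{i,j}^{-1}\le C\prod_{i=1}^g\prod_{j=1}^md_{i,j}^{-(1-1/m)}\le C|\det L|^{-(1-1/m)}. \tag{12}$$

*Step 4: The entries above the diagonal.* Fix the diagonal, and write $Le_p=L_{pp}e_p+v_p$ with $v_p\in V_{p-1}$. On $\mathcal L$,

$$|v_p|\le1,\qquad|L^{-1}(Jv_p+L_{pp}Je_p)|\le2. \tag{13}$$

The vector in parentheses lies in $V_{p-1}$. So, apart from $v_p$ and $L_{pp}$, condition (13) involves only the first $p-1$ columns of $L$.

Let $\mathcal I_p=\{q:e_q\in JV_{p-1}\}$. The coordinates of $v_p$ outside $\ker J$ are, after relabeling, the coordinates of $x=Jv_p$ indexed by $\mathcal I_p$. The map from $x$ to the $\mathcal I_p$-coordinates of $L^{-1}x$ is triangular, with determinant of modulus $\prod_{q\in\mathcal I_p}d_q^{-1}$. By (13), its value lies in a ball of radius 2 whose center does not depend on $v_p$. The other coordinates of $v_p$ are bounded. Hence the $v_p$ satisfying (13) fill a volume of at most $C\prod_{q\in\mathcal I_p}d_q^\beta$.

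Integrate out $v_D,v_{D-1},\dots,v_2$ in this order, using the factor $(d_1\cdots d_{p-1})^{-\beta}$ of $d\nu$ with $v_p$. The result is at most

$$C\prod_{p=2}^D\ \prod_{q<p,\ q\notin\mathcal I_p}d_q^{-\beta}. \tag{14}$$

Let $e_q=e_{i,j}$. If $j\ge2$, then $d_q$ occurs in (14) exactly for $q<p\le q+g_j$, that is, $g_j$ times. If $j=1$, it occurs $g-i$ times. So it occurs $g$ times when $2\le j\le m$, and at most $g-1$ times otherwise. By (12), expression (14) is at most $C|\det L|^{-\beta(g-1/m)}$.

The remaining measure on each diagonal entry is $d_p^{-\beta}dL_{pp}$. In polar coordinates, (11) is therefore at most

$$C\Big(\int_0^1t^{\kappa-\alpha-1}\,dt\Big)^D<\infty.\qquad\blacksquare$$

### B. Proof of Part (b)

Take $z,c_1,\dots,c_{g-1}\in\mathbb K$ with $|z|\le\varepsilon^{1/m}$ and $|c_i|\le1$, and put $c_g=1$. Define the row vector $w$ by $w_{i,j}=c_iz^{j-1}$. Then $|w|\ge1$. The only possibly nonzero entries of $wJ-zw$ are the numbers $-c_iz^{m_i}$, each of modulus at most $\varepsilon$. Hence $|wJ^l-z^lw|\le C\varepsilon$ for $l<D$. For $Y$ in a fixed bounded set, we obtain

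$$|wY|\le\varepsilon\ \Longrightarrow\ s(K(Y))\le C\varepsilon. \tag{15}$$

Suppose first that $m\ge2$. Let $b_1,\dots,b_N$ be the standard basis rows of $\mathbb K^N$. Keep all rows other than $y_{g,1}$ within a small fixed distance of the following reference values: $y_{i,1}=-b_i$ for $i<g$, $y_{g,2}=-b_g$, and zero for the rest.

Let $\zeta=(c_1,\dots,c_{g-1},z,v)\in\mathbb K^N$, where $v\in\mathbb K^{N-g}$ and $|v|\le\varepsilon$. The equation $wY=(0,v)$ determines $y_{g,1}=\psi(\zeta)$, where $\psi$ is a polynomial map. At the reference values, $\psi$ is the identity. If the fixed distance is small enough, then $\|D\psi-I\|\le1/2$ on the convex domain of $\zeta$, for all $\varepsilon\le1$.

Thus $\psi$ is injective, with Jacobian at least $2^{-\beta N}$. Its image is bounded and has volume at least $c\,\varepsilon^{\beta/m+\beta(N-g)}=c\,\varepsilon^\kappa$.

If $m=1$, set $z=0$, omit $z$ from $\zeta$, omit the condition on $y_{g,2}$, and take $v\in\mathbb K^{N-g+1}$. The same argument again gives volume at least $c\,\varepsilon^\kappa$.

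In both cases, integrate over the other rows, apply (15), and rescale $\varepsilon$ by a constant. $\blacksquare$

## Appendix B: Proof of Lemma 1

We use the classical decomposition of an explosive process [3], [7]:

$$U_t=A^t\Xi-W_t,\qquad\Xi=\sum_{j\ge1}A^{-j}Z_j,\qquad W_t=\sum_{j\ge1}A^{-j}Z_{t+j}.$$

Thus $\mathbf U=\mathbf M-\mathbf W$, where $\mathbf M=(A\Xi,\dots,A^n\Xi)$ and $\mathbf W=(W_1,\dots,W_n)$. The columns of $\Xi$ are independent Gaussians with a common covariance $\Sigma\succ0$. The Gaussian sequence $W_t$ is stationary.

### A. The Exploding Part

Choose $T$ with $TAT^{-1}=\bigoplus_\lambda(\lambda I+J_\lambda)$, where each $J_\lambda$ is nilpotent and in Jordan form. Choose its block rows so that $T_{\bar\lambda}=\overline{T_\lambda}$. The matrices $\Xi_\lambda=T_\lambda\Xi$ with $\operatorname{Im}\lambda\ge0$ then have a nondegenerate joint Gaussian law. Here $\Xi_\lambda$ is real for real $\lambda$ and complex otherwise.

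Let $K_\lambda$ be the matrix of Theorem 4 built from $J_\lambda$ and $\Xi_\lambda$. We claim that for $n\ge k$,

$$c\,n^{-k}\min_\lambda|\lambda|^ns(K_\lambda)\le s(\mathbf M)\le C\,n^k\min_\lambda|\lambda|^ns(K_\lambda). \tag{16}$$

For the upper bound, let the unit row $w_\lambda$ attain $s(K_\lambda)$, and put $w=w_\lambda T_\lambda$. Then $|w|\ge c$ and

$$wA^t\Xi=\sum_{j<k}\binom tj\lambda^{t-j}w_\lambda J_\lambda^j\Xi_\lambda.$$

This has norm at most $Cn^k|\lambda|^ts(K_\lambda)$ for $t\le n$. Sum over $t$.

For the lower bound, write any unit row as $w=\sum_\lambda w_\lambda T_\lambda$, and pick $\lambda$ with $|w_\lambda|\ge c$. By Hermite interpolation, for each $j<k$ there is a polynomial $q_j$ of degree less than $k$ that takes the value $J_\lambda^j$ at $\lambda I+J_\lambda$ and vanishes at the other blocks. Then

$$wA^{n-k+1}q_j(A)\Xi=w_\lambda(\lambda I+J_\lambda)^{n-k+1}J_\lambda^j\Xi_\lambda.$$

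The left side has norm at most $C|w\mathbf M|$. Since $\|(\lambda I+J_\lambda)^{-t}\|\le Ct^k|\lambda|^{-t}$, the lower bound in (16) follows.

Combining (16) with Theorem 4(a) and Markov's inequality gives

$$\mathbb P[s(\mathbf M)\le x_n]\le e^{-nE+o(n)}. \tag{17}$$

If some $g_\lambda>N$, then $E=0$ and (17) is trivial.

Now take a minimizer $\lambda$ in (5) with $\operatorname{Im}\lambda\ge0$. Apply Theorem 4(b) with $\varepsilon=\min(1,c\,x_nn^{-k}|\lambda|^{-n})$, or use $s(K_\lambda)=0$ if $g_\lambda>N$. Gaussian densities are bounded below on bounded sets. So for some constant $R$,

$$\mathbb P[s(\mathbf M)\le x_n,\ \|\Xi\|\le R]\ge e^{-nE-o(n)}. \tag{18}$$

### B. The Stationary Part

Gaussian tail bounds give $\mathbb P[\|\mathbf W\|_F>n^2]\le e^{-cn^2}$ for large $n$. Applying (17) to $x_n+n^2$ proves (7).

Consider the rows $(v_1,\dots,v_n)$, with $v_t\in\mathbb R^{1\times N}$, that obey the linear recurrence given by the characteristic polynomial of $A$. They form a nonrandom space of dimension $kN$. Let $\Pi$ be the orthogonal projection onto it. By the Cayley–Hamilton theorem, $\mathbf M\Pi=\mathbf M$.

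For a suitable $C_0$, we claim that the bounds

$$\|\mathbf Z\|_F,\|\mathbf W\|_F\le C_0\sqrt n,\qquad\|(\mathbf Z+\mathbf W)\mathbf Z^\top-nNI\|\le\frac n2,\qquad\|\mathbf Z\Pi\|_F\le n^{1/4} \tag{19}$$

hold with conditional probability tending to 1 given $\Xi=\xi$, uniformly over $\|\xi\|\le R$.

Without conditioning, the ergodic theorem shows that $\|\mathbf Z\|_F^2/n$ and $\|\mathbf W\|_F^2/n$ converge to constants. It also gives $(\mathbf Z+\mathbf W)\mathbf Z^\top/n\to NI$, because $W_t$ is independent of $Z_t$. Moreover $\mathbb E\|\mathbf Z\Pi\|_F^2=k^2N$.

By Gaussian regression, the conditional law of $(Z_t)$ given $\Xi=\xi$ is the unconditional law of

$$Z_t+(A^{-t})^\top\Sigma^{-1}(\xi-\Xi),\qquad t\ge1.$$

The added term decays geometrically in $t$. It changes $\mathbf Z$ and $\mathbf W$ by at most $C(R+\|\Xi\|)$ in Frobenius norm, which is bounded in probability. This proves the claim.

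The event in (18) depends only on $\Xi$. Intersecting it with (19) proves (8). $\blacksquare$

## Appendix C: Converse Proof

Put $b=1/\eta_n+C_0\sqrt n$ and

$$\mathcal B_n=\{u:s(u)\le b,\ \|R_A(u)\|_F\le C_0\sqrt n\}.$$

By (4) and (8),

$$\eta_nb=o(\sqrt n),\qquad\mathbb P_A[\mathcal B_n]\ge e^{-nE-o(n)}. \tag{20}$$

### A. Proof of Lemma 2

*Step 1: Changes of basis that barely move the data.* Consider the seminorm $\phi(X)=\|AX-XA\|$, and set

$$c_A=\min_{|w|=1}\max_{|v|=1}\phi(vw),$$

where $v$ is a real column and $w$ a real row. If $Avw=vwA$ for all $v$, then multiplying by $w^\top$ gives $Av=(wAw^\top)v$ for all $v$. Since $A$ is nonscalar, this is impossible, and compactness gives $c_A>0$.

Let $\theta=9\eta_n/c_A$, and take $n$ so large that $\theta\le1/10$. For each $u$, define the symmetric convex body

$$\mathcal K(u)=\{X\in\mathbb R^{k\times k}:\|X\|\le\theta,\ \|Xu\|_F\le\theta b\}.$$

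If $u\in\mathcal B_n$, some unit row $w$ has $|wu|\le b$. Then $\theta vw\in\mathcal K(u)$ for every unit $v$. A maximizer $X_*$ of $\phi$ over $\mathcal K(u)$ therefore has $\phi(X_*)\ge9\eta_n$.

On the subset $\frac34X_*+\frac14\mathcal K(u)$ of $\mathcal K(u)$, we have $\phi\ge\phi(X_*)/2$. So if $u\in\mathcal B_n$ and $X$ is uniform on $\mathcal K(u)$,

$$\mathbb P[\phi(X)>4\eta_n]\ge4^{-k^2}. \tag{21}$$

*Step 2: Two explanations of one observation.* Let $H=I+X$ with $\|X\|\le\theta$ and $\phi(X)>4\eta_n$. The pairs $(G,u)$ and $(GH^{-1},Hu)$ give the estimator the same input $Gu$. Their target matrices differ by

$$GH^{-1}AHG^{-1}-GAG^{-1}=GH^{-1}(AX-XA)G^{-1}.$$

For $G\in S$, this difference has norm at least $\phi(X)/2>2\eta_n$. Hence

$$\mathsf e_n(G,u)+\mathsf e_n(GH^{-1},Hu)\ge1.$$

Translation is continuous in $L^1(\mu)$ and $\theta\to0$. So for large $n$, we have $\mu(S\cap SH)\ge\mu(S)/2$ for all such $H$. Put $h(u)=\int_S\mathsf e_n(G,u)\,d\mu(G)$. Integrating over $G\in S\cap SH$ and using right invariance gives

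$$h(u)+h(Hu)\ge\mu(S)/2. \tag{22}$$

Define

$$\tilde\Lambda_n=\int_{\mathcal B_n}\int\frac{\mathbf 1\{X\in\mathcal K(u)\}}{\mathrm{vol}\,\mathcal K(u)}\,h\big((I+X)u\big)f_A(u)\,dX\,du.$$

Note that $\Lambda_n=\int_{\mathcal G_n}hf_A$ and $\mathcal B_n\subseteq\mathcal G_n$. Averaging (22) and using (21), we get

$$\Lambda_n+\tilde\Lambda_n\ge\tfrac12\,4^{-k^2}\mu(S)\,\mathbb P_A[\mathcal B_n]. \tag{23}$$

*Step 3: Comparison of the two terms.* Let $u\in\mathcal B_n$, $X\in\mathcal K(u)$ and $\tilde u=(I+X)u$. Then $\|\tilde u-u\|_F\le\theta b=o(\sqrt n)$. The following facts hold uniformly in $u$ and $X$, for large $n$.

- We have $\|R_A(\tilde u)-R_A(u)\|_F\le(1+\|A\|)\theta b=o(\sqrt n)$. Hence $\tilde u\in\mathcal G_n$ and $f_A(u)\le e^{o(n)}f_A(\tilde u)$.
- For fixed $X$, we have $du=|\det(I+X)|^{-nN}d\tilde u$, and this Jacobian is $e^{o(n)}$.
- Every $\tilde X$ with $\|\tilde X\|\le\theta$ satisfies $\|\tilde X(\tilde u-u)\|_F\le\theta b$. Hence $\mathcal K(u)\subseteq2\mathcal K(\tilde u)$ and $\mathcal K(\tilde u)\subseteq2\mathcal K(u)$.

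The last fact implies

$$\frac{\mathbf 1\{X\in\mathcal K(u)\}}{\mathrm{vol}\,\mathcal K(u)}\le2^{k^2}\,\frac{\mathbf 1\{X\in2\mathcal K(\tilde u)\}}{\mathrm{vol}\,\mathcal K(\tilde u)}.$$

For fixed $\tilde u$, the right side integrates over $X$ to $4^{k^2}$. In $\tilde\Lambda_n$, change variables from $u$ to $\tilde u$ at fixed $X$, apply these bounds, and then integrate over $X$. This gives $\tilde\Lambda_n\le e^{o(n)}\Lambda_n$. Together with (20) and (23), it proves (9). $\blacksquare$

### B. Proof of Theorem 1

Let $\mathcal N$ be the prescribed infinite set, and suppose that (6) fails on a set of positive measure. By countable additivity, there are $\gamma>0$, $n_0$, and a set $S_0$ with $\mu(S_0)>0$ such that

$$\mathbb P_{GAG^{-1}}\big[\|\hat A-GAG^{-1}\|>\eta_n\big]\le e^{-n(E+\gamma)} \tag{24}$$

for all $G\in S_0$ and all $n\in\mathcal N$ with $n\ge n_0$.

Pick $G_0$ in the support of the restriction of $\mu$ to $S_0$. Replace $A$ by $G_0AG_0^{-1}$ and $S_0$ by $S_0G_0^{-1}$. This preserves $E$ and (24). Now $S=S_0\cap\{\|G-I\|\le\delta\}$ has positive measure for every $\delta\in(0,1/10]$.

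Since $R_{GAG^{-1}}(Gu)=GR_A(u)$, the left side of (24) equals

$$\int\mathsf e_n(G,u)\,|\det G|^{nN}(2\pi)^{-knN/2}e^{-\|GR_A(u)\|_F^2/2}\,du.$$

For $G\in S$, this is at least

$$e^{-C_1\delta n}\int_{\mathcal G_n}\mathsf e_n(G,u)f_A(u)\,du,$$

where $C_1$ depends only on $k$, $N$ and $C_0$. Fix $\delta$ with $C_1\delta\le\gamma/2$. Integrating over $S$ gives $\Lambda_n\le\mu(S)e^{-n(E+\gamma/2)}$ for all large $n\in\mathcal N$. This contradicts Lemma 2.

Now let $k=1$, and write $E(a)=N(\log|a|-r)_+$. If the claim fails, there are $\gamma>0$, $n_0$, and a bounded set $S$ of gains of positive measure on which the error probability is at most $e^{-n(E(a)+\gamma)}$ for all $n\in\mathcal N$ with $n\ge n_0$.

The measure of $S\cap(S-3\eta_n)$ tends to that of $S$. Hence some $a\in S$ has $a+3\eta_n\in S$ for infinitely many $n\in\mathcal N$. Form $\mathcal B_n$ for this $a$. On $\mathcal B_n$ we have $\|u\|_F=s(u)\le b$, so (2) and (20) give $f_{a+3\eta_n}(u)\ge e^{-o(n)}f_a(u)$.

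No estimate is within $\eta_n$ of both gains. Their two error probabilities therefore sum to at least

$$\int\min(f_a,f_{a+3\eta_n})\ge e^{-nE(a)-o(n)}.$$

Since $E(\cdot)$ is continuous, this is a contradiction. $\blacksquare$

## Appendix D: Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

*Upper bound on the error probability.* By (3), $\|\hat A_{\rm ML}-A\|\le\|\mathbf Z\|/s(\mathbf U_-)$. So an error requires either $\|\mathbf Z\|>n$ or $s(\mathbf U_-)\le n/\eta_n$. The first event has probability at most $e^{-cn^2}$ for large $n$. By (7) at length $n-1$, the second has probability at most $e^{-nE+o(n)}$.

*Lower bound for nonscalar $A$.* Formula (3) gives $\hat A_{\rm ML}(Gu)=G\hat A_{\rm ML}(u)G^{-1}$. Apply Lemma 2 with thresholds $2\eta_n$ and $S=\{\|G-I\|\le1/10\}$. For $G\in S$, the equality $\mathsf e_n(G,u)=1$ implies $\|\hat A_{\rm ML}(u)-A\|>\eta_n$. Hence the error probability is at least $\Lambda_n/\mu(S)\ge e^{-nE-o(n)}$.

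*Lower bound for $A=aI$.* Write $\hat A=\hat A_{\rm ML}$ and $s=s(\mathbf U_-)$, and let $b$ be as in Appendix C. By (8) at length $n-1$, the event $s\le b$ has probability at least $e^{-nE-o(n)}$. Condition on values of $U_1,\dots,U_{n-1}$ in this event. It suffices to bound the conditional error probability below by $e^{-o(n)}$, uniformly.

Put $\Gamma=\mathbf U_-\mathbf U_-^\top$ and $Q=U_{n-1}^\top\Gamma^{-1}$. Then $\hat A$ is a fixed matrix plus $Z_nQ$. Define a norm on $\mathbb R^k$ by

$$|x|_*=\min\Big\{\Big(\sum_{t=1}^{n-1}|y_t|^2\Big)^{1/2}:\ \sum_{t=1}^{n-1}U_ty_t=x\Big\}.$$

The minimizer is $y_t=U_t^\top\Gamma^{-1}x$, and $\max_{|x|=1}|x|_*=1/s$. With these $y_t$,

$$\hat Ax=\sum_{t=1}^{n-2}U_{t+1}y_t+(aU_{n-1}+Z_n)Qx.$$

Therefore

$$|\hat Ax|_*\le|x|_*+\big(|a|+\|Z_n\|/s\big)\|Q\|\,|x|. \tag{25}$$

If the estimator errs for every $Z_n$ with $\|Z_n\|\le1$, the conditional error probability is at least a constant, and we are done. Otherwise, take such a $Z_n$ for which it does not err. For large $n$, the resulting $\hat A$ has $\|\hat A^{-1}\|\le2/(|a|+1)<1$.

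Choose a unit vector $x_0$ with $|x_0|_*=1/s$. Apply (25) to $x=\hat A^{-j}x_0$ and sum over $j\ge1$. The sum telescopes and gives $1/s\le C(|a|+1/s)\|Q\|$. Hence $\|Q\|\ge c/b$.

The matrix $Q$ does not depend on $Z_n$. So for a suitable unit vector $x$, the first coordinate of $(\hat A-A)x$ is conditionally Gaussian with standard deviation at least $c/b$. Since $\eta_nb=o(\sqrt n)$, its modulus exceeds $\eta_n$ with probability at least $e^{-o(n)}$. $\blacksquare$

### B. Proof of Theorem 3

*Part (a).* Here $E=E(A,N,0)$. Theorem 2 with $\eta_n=1/n$ bounds the error probability above by $e^{-nE+o(n)}$.

For the reverse bound, we show that the bias found in [7], [8] for irregular matrices appears on a rare event for every explosive matrix. Work on the event where $s(\mathbf M)\le1$ and (19) holds. By Appendix B, its probability is at least $e^{-nE-o(n)}$.

We have $\mathbf U_-=A^{-1}(\mathbf M-\mathbf W-\mathbf Z)$, so $s:=s(\mathbf U_-)\le C\sqrt n$. Let the real unit row $w$ attain $s$, and put $v=wA^{-1}$. Then $|v|\ge c$ and $|v\mathbf M|\le C\sqrt n$. Since $\mathbf M=\mathbf M\Pi$, (19) gives

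$$|w\mathbf U_-\mathbf Z^\top|\ge|v(\mathbf Z+\mathbf W)\mathbf Z^\top|-|v\mathbf M|\,\|\mathbf Z\Pi\|\ge cn-Cn^{3/4}.$$

By (3), $s^2(\hat A_{\rm ML}-A)w^\top=\mathbf Z\mathbf U_-^\top w^\top$. As $s^2\le Cn$, the error exceeds a constant $\eta_0>0$ on this event for all large $n$.

*Part (b).* Suppose the claim fails. Since $P_n$ is nondecreasing in $\eta$, there are $\gamma>0$ and a set $S$ of finite positive measure on which

$$\liminf_nP_n(\hat A,GAG^{-1},1/j)>E+\gamma\qquad\text{for every }j\ge1.$$

Choose strictly increasing integers $n_j\ge j$ such that $P_n(\hat A,GAG^{-1},1/j)>E+\gamma$ for all $n\ge n_j$, except for $G$ in a subset of $S$ of measure at most $2^{-j-1}\mu(S)$.

Set $\eta_n=1/j$ for $n_j\le n<n_{j+1}$. This sequence satisfies (4) with $r=0$. Inequality (6) then fails on a set of measure at least $\mu(S)/2$, contradicting Theorem 1. $\blacksquare$
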